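# A shrinking projection method for mappings of mixed types and its evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth Banach space. We study how many evaluations are needed to find an approximate common fixed point of finitely many mappings of types (P), (Q) and (R), when different types occur together and a common fixed point lies in the unit ball. We bound this number from above and from below, up to changes of accuracy and of exponents, by the metric entropy of the asymmetry $V(x,y)-V(y,x)$ of the generalized distance. The upper bound comes from a shrinking projection method with nonsummable errors. The lower bound applies to all methods, including randomized ones. It follows that a uniform rate exists if and only if the duality mapping is additive up to a compact set on the unit ball. In $L^p$, the best residual attainable with a number of evaluations independent of the dimension has exact order $|p-2|$ as $p\to2$.

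*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J25, 46B20, 68Q17.

*Key words and phrases.* Common fixed point, type (P), type (Q), type (R), shrinking projection method, duality mapping, metric entropy.

## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. Write $B_r$ for the closed ball of radius $r$ about the origin, put $B=B_1$, and let
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Outside Hilbert spaces, firm nonexpansiveness splits into three notions, called types (P), (Q) and (R) [2]. Their basic examples are the metric projection $P_C$, the generalized projection $\Pi_C$ and the sunny generalized nonexpansive retraction $R_D$, respectively.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [17]. Kimura and Takahashi [13] showed that its projection need not be adapted to the mapping, and Kimura [12] showed that the projection may be computed with nonsummable errors. These ideas were applied to the three types in [7, 8]. The following result is representative; here $V(C,u)=\inf_{z\in C}V(z,u)$.

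**Theorem 1.1** (Ibaraki–Kajiba [7, Theorem 3.1]). *Suppose that $C\subset B_r$ is closed and convex and that $T:C\to E$ is of type (P) and has a fixed point. Starting from $u\in E$ and $x_1\in C_1=C$, put*
$$C_{n+1}=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\}$$
*and choose $x_{n+1}\in C_{n+1}$ with $V(x_{n+1},u)\le V(C_{n+1},u)+\delta_{n+1}$. Then $\limsup_n\|x_n-Tx_n\|\le\underline g_r^{-1}(\limsup_n\delta_n)$, where $\underline g_r$ is the convexity gauge of Xu [18].*

Later work treats cutter mappings [9] and allowable ranges [6]. These papers handle the types one at a time, and there is a reason for this. The fixed points of a mapping of type (P) or (Q) form a convex set, whereas for type (R) it is their image under $J$ that is convex. A family that mixes the types therefore has no evident convex structure in either $E$ or $E^*$. In this paper we determine when the residuals of such a family can still be reduced at a guaranteed rate, and we estimate the cost.

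A finite family $\mathcal T$ of mappings $E\to E$ is *admissible* if each member is of type (P), (Q) or (R) and the members have a common fixed point in $B$. An *$\varepsilon$-solution* is a point $x$ with $\|x-Tx\|\le\varepsilon$ for all $T\in\mathcal T$. A *method* is any rule that chooses $x_n\in E$ from the types of the mappings and their exact values at $x_1,\dots,x_{n-1}$. It may use complete knowledge of the norm and unlimited computation. We consider two numbers, either of which may be infinite.

- $N_E(\varepsilon)$ is the least $N$ such that some method has an $\varepsilon$-solution among $x_1,\dots,x_N$ for every admissible family.
- $N^0_E(\varepsilon)$ is the corresponding number for an easier task. Only admissible pairs $\{P_C,R_D\}$ occur, with $C$ and $JD$ closed and convex. The method may be chosen at random, and it need only succeed with probability at least $1/2$ on each pair.

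Both are nonincreasing in $\varepsilon$, and $1\le N_E^0\le N_E$. We compare them with a quantity that depends only on the norm. Put
$$\Omega(x,v)=\tfrac12\bigl(V(x,v)-V(v,x)\bigr)=\langle v,Jx\rangle-\langle x,Jv\rangle,\qquad d(x,y)=\sup_{v\in B}|\Omega(x,v)-\Omega(y,v)|.$$
Let $M_E(\varepsilon)$ be the supremum of the cardinalities of finite subsets of $B$ whose points are at mutual $d$-distance greater than $\varepsilon$. In a Hilbert space $\Omega=0$ and $M_E=1$.

**Theorem 1.2.** *There is a nondecreasing function $\kappa:\,]0,1]\to\,]0,1]$, depending only on the moduli $g,\omega$ in (2.2), such that the following hold for $0<\varepsilon\le1$.*

*(i) $N_E(\varepsilon)\le M_E(\kappa(\varepsilon))/\kappa(\varepsilon)$.*

*(ii) If $L=\log_2\bigl(2N_E^0(\kappa(\varepsilon))\bigr)$ is finite and $\eta=\kappa(\varepsilon/L)$, then $M_E(\varepsilon)\le\bigl(2N^0_E(\eta)\bigr)^{1/\eta}$.*

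*If the moduli are of power type, one can take $\kappa(\varepsilon)=c\varepsilon^C$.*

Consequently, $N_E(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if
$$\Delta_E=\{J(x+y)-Jx-Jy:x,y\in B\}$$
is relatively norm compact. This holds in some spaces that are not isomorphic to a Hilbert space. It fails for every uniformly convex and uniformly smooth renorming of an infinite dimensional $L^p$ with $p\ne2$. Our results concern residuals and numbers of evaluations. We make no claim about arithmetic cost or about convergence of the iterates.

Section 3 proves (i) by a modification of the scheme in Theorem 1.1, and Section 4 proves (ii). Section 5 treats $L^p$, and Section 6 draws the consequences.

The closest work known to us that combines left and right Bregman operators is that of Bauschke, Combettes and Noll [3]. It is finite dimensional and assumes a jointly convex Bregman distance. Several of our tools have classical sources. Lemma 4.1 uses the resisting oracle and averaging arguments of [16, 20]; hiding a point outside a ball is familiar from norm maximization [4]. Lemma 4.2 is a probabilistic form of the slicing argument for uniformly convex spaces [15]. Lemma 4.4 is a quantitative relative of property $(m_2)$ of Kalton and Werner [11].

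## 2. Preliminaries

The mapping $J$ is a bijection, $J(tx)=tJx$ for real $t$, and $J$ is the derivative of $\phi=\frac12\|\cdot\|^2$. A mapping $T:E\to E$ is of type (P), (Q) or (R) if, respectively,
$$\begin{aligned}
&\langle Tx-Ty,\,J(x-Tx)-J(y-Ty)\rangle\ge0,\\
&\langle Tx-Ty,\,(Jx-JTx)-(Jy-JTy)\rangle\ge0,\\
&\langle (x-Tx)-(y-Ty),\,JTx-JTy\rangle\ge0
\end{aligned}$$
for all $x,y\in E$. We use these inequalities only when $y$ is a fixed point $w$. They then give $\|x-Tx\|\le\|x-w\|$, $V(w,Tx)\le V(w,x)$ and $V(Tx,w)\le V(x,w)$, respectively. Since $(\|x\|-\|y\|)^2\le V(x,y)\le(\|x\|+\|y\|)^2$, every member of an admissible family maps $B$ into $B_3$.

Let $C$ be nonempty, closed and convex. A point $y\in C$ equals $P_Cx$ if and only if $\langle y-z,J(x-y)\rangle\ge0$ for all $z\in C$. It equals $\Pi_Cx$ if and only if $\langle y-z,Jx-Jy\rangle\ge0$ for all $z\in C$. Moreover [1],
$$V(z,\Pi_Cx)+V(\Pi_Cx,x)\le V(z,x)\qquad(z\in C).\tag{2.1}$$
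If $JD$ is nonempty, closed and convex, then $R_D=J^{-1}\Pi_{JD}J$ is of type (R) and has fixed point set $D$ [2, 14].

By uniform convexity and uniform smoothness [1, 18, 19], there are nondecreasing functions $g,\omega$, with $g(t)>0$ for $t>0$ and $\omega(t)\to0$ as $t\to0$, such that
$$V(x,y)\ge g(\|x-y\|),\qquad\|Jx-Jy\|\le\omega(\|x-y\|)\qquad(x,y\in B_3),\tag{2.2}$$
both in $E$ and in $E^*$. We fix such *moduli*. Taking $y=0$ shows that $g(t)\le t^2$ for $t\le1$. The moduli are *of power type* if each is a constant multiple of a positive power of $t$. When $x,x+h\in B_3$, integration gives
$$|\phi(x+h)-\phi(x)-\langle h,Jx\rangle|\le\|h\|\,\omega(\|h\|).\tag{2.3}$$

A *control function* is a nondecreasing $\kappa:\,]0,1]\to\,]0,1]$ with $\kappa(t)\le t$ that depends only on $g,\omega$ and can be taken of the form $ct^C$ when they are of power type. We write $\delta\ll\varepsilon$ for "$0<\delta\le\kappa(\varepsilon)$, for a suitable control function $\kappa$". Compositions, products and minima of control functions may again be used as control functions.

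The function $\Omega$ is homogeneous in each variable, and
$$\Omega(x,v)-\Omega(y,v)=\langle v,Jx-Jy\rangle-\langle x-y,Jv\rangle.\tag{2.4}$$
Although $d$ is defined by a nonlinear expression, it is uniformly equivalent on $B$ to the continuous seminorm
$$|h|_\Delta=\sup\{|\langle h,x^*\rangle|:x^*\in\Delta_E\}.$$

**Lemma 2.1.** *For $x,y\in B$ and $0<t\le1$,*
$$|x-y|_\Delta\le4d(x,y),\qquad d(x,y)\le\frac{|x-y|_\Delta}{t}+2\omega(t).$$
*In particular, if $\alpha\ll\eta$, the closed convex hull of a subset of $B$ of $d$-diameter at most $2\alpha$ has $d$-diameter at most $\eta$.*

**Proof.** The first inequality follows from the identity
$$\langle x,J(u+v)-Ju-Jv\rangle=\Omega(x,u)+\Omega(x,v)-\Omega(x,u+v).$$
For the second, let $v\in B$ and $z_s=y+s(x-y)$. Then
$$\phi(x+tv)-\phi(x)-\phi(y+tv)+\phi(y)=\int_0^1\langle x-y,J(z_s+tv)-Jz_s\rangle\,ds .$$
The right side differs from $t\langle x-y,Jv\rangle$ by at most $|x-y|_\Delta$. By (2.3), the left side differs from $t\langle v,Jx-Jy\rangle$ by at most $2t\omega(t)$. Now use (2.4). The last assertion holds because taking the closed convex hull does not increase the $|\cdot|_\Delta$-diameter. ∎

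## 3. Approximation theorem for mappings of mixed types

On a set of small $d$-diameter, the nonconvex constraint supplied by a mapping of type (R) can be replaced by a half-space. For a mapping $T$ and a point $x$, define $\xi_T(x)\in E^*$ and $b_T(x)\ge0$ as follows.

| Type of $T$ | $\xi_T(x)$ | $b_T(x)$ |
|---|---|---|
| (P) | $J(x-Tx)$ | $\lVert x-Tx\rVert^2$ |
| (Q) | $Jx-JTx$ | $\langle x-Tx,Jx-JTx\rangle$ |
| (R) | $J(x-Tx)$ | $\langle x-Tx,Jx-JTx\rangle$ |

Put $\rho_T(x)=b_T(x)/\|\xi_T(x)\|$, with $\rho_T(x)=0$ when $Tx=x$. Given $\eta\ge0$, let
$$H_T(x)=\{z\in E:\langle x-z,\xi_T(x)\rangle\ge b_T(x)-\eta\|\xi_T(x)\|\}.$$
If $T$ belongs to an admissible family and $x\in B$, then $\|\xi_T(x)\|\le4$. Since $2\langle x-y,Jx-Jy\rangle=V(x,y)+V(y,x)$, we obtain, for $0<\varepsilon\le1$,
$$\|x-Tx\|>\varepsilon\ \Longrightarrow\ \rho_T(x)\ge g(\varepsilon)/4.\tag{3.1}$$

**Theorem 3.1.** *Let $\mathcal T$ be admissible. Let $K\subset B$ be a closed convex set of $d$-diameter at most $\eta$ that contains a common fixed point. Let $u\in B$, $0<t\le1$ and $0\le\delta_n<g(t)$. Generate a sequence by $C_1=K$ and*
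$$\begin{aligned}
x_n&\in\{z\in C_n:V(z,u)\le V(C_n,u)+\delta_n\},\\
C_{n+1}&=C_n\cap\bigcap_{T\in\mathcal T}H_T(x_n).
\end{aligned}$$
*Then the sequence is well defined, and*
$$\max_{T\in\mathcal T}\rho_T(x_n)\le\eta+2t$$
*for all but at most $4/g(t)$ indices $n$. If no member of $\mathcal T$ is of type (R), the assumption on the diameter is unnecessary.*

**Proof.** Let $w\in K$ be a common fixed point, and let $x\in K$. For types (P) and (Q), the defining inequality gives $\langle x-w,\xi_T(x)\rangle\ge b_T(x)$. For type (R), put $v=x-Tx$. By (2.4),
$$\begin{aligned}
\langle x-w,Jv\rangle&\ge\langle v,Jx-Jw\rangle-\eta\|v\|\\
&=b_T(x)+\langle v,JTx-Jw\rangle-\eta\|v\|\ \ge\ b_T(x)-\eta\|v\|.
\end{aligned}$$
Thus $w\in H_T(x)$ in every case, so each $C_n$ is nonempty, closed and convex.

Put $\pi_n=\Pi_{C_n}u$. By (2.1), $V(x_n,\pi_n)\le\delta_n<g(t)$, and hence $\|x_n-\pi_n\|<t$. Again by (2.1),
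$$\sum_n g(\|\pi_{n+1}-\pi_n\|)\le\sum_n\bigl(V(\pi_{n+1},u)-V(\pi_n,u)\bigr)\le4 .$$
So $\|\pi_{n+1}-\pi_n\|\le t$ for all but at most $4/g(t)$ indices. For each such index, $\pi_{n+1}\in H_T(x_n)$ gives
$$\rho_T(x_n)-\eta\le\|x_n-\pi_{n+1}\|\le2t .\qquad∎$$

In particular, for families without members of type (R), the choice $K=B$, $\eta=0$ gives a bound on the number of evaluations that depends only on the moduli and the accuracy. For mixed families we restart the scheme on several sets.

**Proof of Theorem 1.2 (i).** Put $\eta=t=g(\varepsilon)/16$ and take $\alpha\ll\eta$ as in Lemma 2.1. We may assume that $M_E(\alpha)<\infty$. A maximal $\alpha$-separated set gives a covering of $B$ by at most $M_E(\alpha)$ sets of $d$-diameter at most $2\alpha$. Their closed convex hulls have $d$-diameter at most $\eta$.

Run the scheme of Theorem 3.1 from each of these hulls for $\lfloor4/g(t)\rfloor+1$ steps, abandoning a run if $C_n$ becomes empty. One hull contains a common fixed point. In that run some iterate satisfies $\rho_T(x_n)\le3g(\varepsilon)/16$ for all $T$, and it is an $\varepsilon$-solution by (3.1). Therefore $N_E(\varepsilon)\le(1+4/g(t))M_E(\alpha)$, which proves (i). ∎

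## 4. Lower bound theorem for mappings of mixed types

All random vectors in this section take finitely many values. For a random vector $h$ in $E$ or $E^*$, put
$$\tau_\delta(h)=\sup_{\|\ell\|\le1}\Pr\bigl(\ell(h)>\delta\bigr),$$
where $\ell$ runs over linear functionals. Thus $\tau_\delta(h)$ is small when $h$ is close to $0$ in a weak sense. We have $\tau_{\delta+\delta'}(h+k)\le\tau_\delta(h)+\tau_{\delta'}(k)$. Conditioning on an event $A$ multiplies $\tau_\delta$ by at most $1/\Pr(A)$.

The first lemma contains all that we need to know about methods.

**Lemma 4.1.** *Let $z$ be a random point of $B$, let $\|a\|,\|a^*\|\le1$, and let $0<\delta\le1$. If*
$$\|Ja-a^*\|>\delta+\omega(\delta)+\omega(2\delta),\tag{4.1}$$
*then every finite $N\ge N_E^0(\delta)$ satisfies $\tau_\delta(z-a)+\tau_\delta(Jz-a^*)\ge1/(2N)$.*

**Proof.** Let $C_0$ and $JD_0$ be the closed balls of radius $\delta$ about $a$ and $a^*$. The pair $\{P_{C_0},R_{D_0}\}$ has no $\delta$-solution. Indeed, a $\delta$-solution $x$ would satisfy $\|x-a\|\le2\delta$ and $\|Jx-a^*\|\le\omega(\delta)+\delta$, contrary to (4.1).

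Define $C_z=\operatorname{conv}(C_0\cup\{z\})$ and $JD_z=\operatorname{conv}(JD_0\cup\{Jz\})$. Both sets are closed and convex, and $\{P_{C_z},R_{D_z}\}$ is admissible with common fixed point $z$.

Fix a deterministic method. Let $x_1,\dots,x_N$ be its points when it is given the values of $P_{C_0}$ and $R_{D_0}$. If $x_n\in C_0$, then $P_{C_z}x_n=P_{C_0}x_n$. Otherwise the same equality holds as soon as $z$ lies in the half-space that characterizes $P_{C_0}x_n$. This half-space contains $C_0$, so the equality fails with probability at most $\tau_\delta(z-a)$. The same argument in $E^*$ shows that $R_{D_z}x_n\ne R_{D_0}x_n$ with probability at most $\tau_\delta(Jz-a^*)$.

If all these equalities hold, the method chooses the same points for the pair $\{P_{C_z},R_{D_z}\}$, and none of them is a $\delta$-solution. Its probability of success is thus at most $N(\tau_\delta(z-a)+\tau_\delta(Jz-a^*))$. Averaging over a random choice of method proves the lemma. ∎

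The proof is unchanged if $P_C$ is replaced by $\Pi_C$. Hence all our lower bounds also hold for pairs of types (Q) and (R).

**Lemma 4.2.** *Let $z$ be a random point of the unit ball of $E$ or $E^*$, and let $0<\delta,\theta\le1$. There are an event $A$ with $\Pr(A)\ge\theta^{1/g(\delta)}$ and a point $a$ in the convex hull of the values of $z$ on $A$ such that, conditionally on $A$, $\tau_\delta(z-a)\le\theta$.*

**Proof.** Let $A_0$ be the whole sample space. Given $A_j$, let $a_j$ be the point of least norm in the convex hull of the values of $z$ on $A_j$. If the conclusion about $\tau_\delta$ fails for $(A_j,a_j)$, choose a functional $\ell$ that witnesses this and put $A_{j+1}=A_j\cap\{\ell(z-a_j)>\delta\}$.

Then $\Pr(A_{j+1})\ge\theta\Pr(A_j)$ and $\|a_{j+1}-a_j\|>\delta$. By (2.1) with $x=0$, we have $\|a_{j+1}\|^2\ge\|a_j\|^2+g(\delta)$. The process therefore stops after at most $1/g(\delta)$ steps. ∎

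From now on put
$$\Lambda(\delta)=\bigl(2N_E^0(\delta)\bigr)^{1/\delta},$$
and assume that the values of $\Lambda$ that occur are finite. Note that $\Lambda(\delta)\ge2^{1/\delta}$ and that $\Lambda(\delta/j)\ge\Lambda(\delta)^j$ for $j\ge1$. The next two lemmas show that an efficient method forces weakly small vectors to be almost orthogonal to every fixed vector.

**Lemma 4.3.** *If $\delta\ll\eta$, then for every $y\in B_{1/2}$ and every random $h\in B_{1/2}$,*
$$\tau_\eta\bigl(J(y+h)-Jy\bigr)\le\Lambda(\delta)\,\tau_\delta(h).$$

**Proof.** Choose $\delta'\ll\eta$ with $\delta'+\omega(\delta')+\omega(2\delta')\le\eta$. Put $N=N_E^0(\delta')$, $\theta=1/(5N)$ and $\nu=1/g(\delta')$. For $v\in B$, consider the event
$$A=\{\langle v,J(y+h)-Jy\rangle>\eta\}.$$
Suppose that $\Pr(A)>\theta^{-\nu-1}\tau_{\delta'}(h)$.

Apply Lemma 4.2 to $J(y+h)$, conditioned on $A$. It gives $A'\subset A$ with $\Pr(A')\ge\theta^\nu\Pr(A)$ and a point $a^*$ with $\langle v,a^*-Jy\rangle>\eta$. Conditionally on $A'$, both $\tau_{\delta'}(J(y+h)-a^*)$ and $\tau_{\delta'}(h)$ are at most $\theta$. Since $2\theta<1/(2N)$, this contradicts Lemma 4.1 with $z=y+h$ and $a=y$.

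Hence $\Pr(A)\le(5N)^{\nu+1}\tau_{\delta'}(h)$. This is at most $\Lambda(\delta)\tau_\delta(h)$ when $\delta\ll\delta'$. ∎

**Lemma 4.4.** *Let $\delta\ll\eta$ and $r>0$. Let $y,v\in B_r$ be fixed, and let $h,k\in B_r$ be random with $\tau_{r\delta}(h),\tau_{r\delta}(k)\le\theta$. Then, with probability at least $1-\Lambda(\delta)\theta$,*
$$|\langle v+k,J(y+h)\rangle-\langle v,Jy\rangle-\langle k,Jh\rangle|\le r^2\eta .$$
*No independence of $h$ and $k$ is assumed.*

**Proof.** By homogeneity we may take $r=1/4$. Choose $t\ll\eta$ and then $\eta'\ll t$ so that
$$\eta'+6\eta'/t+2\omega(t)\le\eta/16 .$$
Choose an integer $n$ with $1/n\ll\eta'$ and $\omega(1/n)\le\eta'$. Let $\delta'\ll\eta'$ be as in Lemma 4.3, and let $\delta\le\delta'$. Both $w=h$ and $w=h+tk$ lie in $B_{1/2}$ and satisfy $\tau_{\delta'}(w)\le2\theta$.

By Lemma 4.3, outside an event of probability at most $(8n+2)\Lambda(\delta')\theta$, we have
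$$|\langle v,J(y+h)-Jy\rangle|\le\eta',\qquad|\langle y,J(sy+w)-J(sy)\rangle|\le\eta'$$
for both choices of $w$ and all $s\in\{1/n,\dots,n/n\}$. The second expression is then at most $3\eta'$ for every $s\in[0,1]$. Integrating in $s$ gives
$$|\phi(y+w)-\phi(w)-\phi(y)|\le3\eta' .$$
Subtract the estimates for the two choices of $w$, divide by $t$ and use (2.3). This yields
$$|\langle k,J(y+h)-Jh\rangle|\le6\eta'/t+2\omega(t).$$
The required inequality follows. Finally, $(8n+2)\Lambda(\delta')\le\Lambda(\delta)$ when $\delta\ll\min\{\delta',1/n\}$. ∎

We now prove the lower bound. A large $d$-separated set supplies many almost orthogonal planes on which $V$ is asymmetric. Adding vectors from these planes with random signs produces a weakly small vector that violates Lemma 4.3.

**Proof of Theorem 1.2 (ii).** We first choose the parameters. Whenever we write $\ll$ here, we take the value of the control function itself.

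Choose $s\ll\varepsilon$ with $s\le1/2$ and $6\omega(2s)\le\varepsilon/8$, and put $\eta_0=s\varepsilon/4000$. Take $\delta_0\ll\eta_0$ from Lemma 4.3. We require $\kappa(\varepsilon)\le\delta_0$, so that $\Lambda(\delta_0)\le2^{L/\delta_0}$. Let $m$ be the least integer with
$$m\ge1/\eta_0,\qquad 2\Lambda(\delta_0)\exp(-5\delta_0^2\sqrt m)\le\eta_0 .\tag{4.2}$$
Then $m\le L^2/\kappa_1(\varepsilon)$ for a control function $\kappa_1$.

Put $\eta_1=1/(16m^3)$, and take $\delta_1\ll\eta_1$ from Lemma 4.4. Let $\nu=1/g(\delta_1)\ge1$. The number $\delta_1/(3\nu(\nu+1))$ is bounded below by a control function of $\varepsilon/L$. We may therefore choose $\kappa$ so that $\eta=\kappa(\varepsilon/L)\le\delta_1/(3\nu(\nu+1))$.

There is nothing to prove if $\Lambda(\eta)=\infty$. Otherwise put
$$\theta=\Lambda(\delta_1)^{-2},\qquad\theta'=\theta^{\nu+1}/2 .$$
Then $\Lambda(\delta_1)\theta\le2^{-16m^3}$ and $2(\theta')^{-\nu}\le\Lambda(\delta_1)^{3\nu(\nu+1)}\le\Lambda(\eta)$. It suffices to derive a contradiction from the existence of a finite subset of $B$ with at least $2(\theta')^{-\nu}$ points at mutual $d$-distance greater than $\varepsilon$.

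*Step 1. There is a random pair $(h,k)\in B_2\times B_2$ such that*
$$\tau_{\delta_1}(h),\ \tau_{\delta_1}(k)\le2\theta,\qquad\Omega(h,k)\ge\varepsilon/4\ \text{ always}.\tag{4.3}$$

Let $x$ be uniformly distributed on the separated set. By Lemma 4.2, we can restrict $x$ to a subset with at least two points so that $\tau_{\delta_1}(x-\bar x)\le\theta'$ for some $\bar x\in B$. At most one of these points is within $d$-distance $\varepsilon/2$ of $\bar x$. Discarding it increases $\tau_{\delta_1}$ by a factor of at most $2$.

For each remaining $x$ choose $v=v(x)\in B$ with
$$\Omega(x,v)-\Omega(\bar x,v)>\varepsilon/2 .$$
Apply Lemma 4.2 to $v$ with parameter $\theta$, and condition on the resulting event. We obtain $\bar v\in B$ such that $h=x-\bar x$ and $k=v-\bar v$ satisfy $\tau_{\delta_1}(k)\le\theta$ and $\tau_{\delta_1}(h)\le2\theta'\theta^{-\nu}=\theta$.

Apply Lemma 4.4 with $r=2$ to the four pairings in $\Omega(x,v)-\Omega(\bar x,v)$. For the last two, one of the random vectors is zero. With probability at least $1/2$,
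$$|\Omega(x,v)-\Omega(\bar x,\bar v)-\Omega(h,k)|\le8\eta_1,\qquad|\Omega(\bar x,v)-\Omega(\bar x,\bar v)|\le8\eta_1 .$$
Since $16\eta_1\le\varepsilon/4$, conditioning on this event gives (4.3).

*Step 2. There are pairs $(h_1,k_1),\dots,(h_m,k_m)$ in $B_2\times B_2$, with $\Omega(h_i,k_i)\ge\varepsilon/4$, such that*
$$\Bigl|\Bigl\langle\sum_{i=1}^mw_i',\,J\sum_{i=1}^mw_i\Bigr\rangle-\sum_{i=1}^m\langle w_i',Jw_i\rangle\Bigr|\le1\tag{4.4}$$
*whenever $w_i,w_i'\in\{\alpha h_i+\beta k_i:\alpha\in\{0,s\},\ \beta\in\{-1,0,1\}\}$ for each $i$.*

Take independent copies of $(h,k)$, and fix one of the $36^m$ choices of coefficients. Each $w_i$ and $w_i'$ has norm at most $3$ and satisfies $\tau_{2\delta_1}\le4\theta$. For each $j\le m$, condition on the first $j-1$ copies and apply Lemma 4.4 with $r=3m$ to the addition of the $j$-th terms. The error is at most $9m^2\eta_1$, except with probability at most $4\Lambda(\delta_1)\theta$.

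The errors add up to at most $9m^3\eta_1\le1$. The total exceptional probability, over all $j$ and all choices of coefficients, is at most $4m\,36^m\,2^{-16m^3}<1$. So some realization has the required property, and we fix it.

*Step 3. The contradiction.* Taking $w_i'=w_i$ in (4.4) gives $\|\sum w_i\|\le5\sqrt m$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and put
$$y=\frac{s}{10\sqrt m}\sum_ih_i,\qquad v=\frac1{10\sqrt m}\sum_ik_i,\qquad\zeta=\frac1{10\sqrt m}\sum_i\sigma_ik_i .$$
All three vectors lie in $B_{1/2}$, and only $\zeta$ is random.

If $\|\ell\|\le1$, then $\sum|\ell(k_i)|\le5\sqrt m$ and $|\ell(k_i)|\le2$. Hence $\sum\ell(k_i)^2\le10\sqrt m$, and Hoeffding's inequality gives $\tau_{\delta_0}(\zeta)\le\exp(-5\delta_0^2\sqrt m)$. By Lemma 4.3 and (4.2),
$$\mathbb E\,\langle v,Jy-J(y+\zeta)\rangle\le2\eta_0 .\tag{4.5}$$

On the other hand, for $|t|\le1/2$ we have
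$$\langle k_i,J(k_i+th_i)\rangle=\|k_i+th_i\|^2-t\langle h_i,J(k_i+th_i)\rangle .$$
By (2.2) and (2.3), this differs from $\|k_i\|^2+t\langle h_i,Jk_i\rangle$ by at most $6|t|\,\omega(2|t|)$. Using $t=\pm s$ and the oddness of $J$, we get
$$\mathbb E\,\langle k_i,J(sh_i)-J(sh_i+\sigma_ik_i)\rangle\ge s\,\Omega(h_i,k_i)-6s\,\omega(2s)\ge\frac{s\varepsilon}8 .$$
Two applications of (4.4) now show that
$$\mathbb E\,\langle v,Jy-J(y+\zeta)\rangle\ge\frac{ms\varepsilon/8-2}{100m}\ge4\eta_0 .$$
This contradicts (4.5) and completes the proof. ∎

## 5. Complexity theorem for $L^p$ spaces

In $L^p$, direct use of Theorem 3.1 and Lemma 4.1 locates the accuracy at which dependence on the dimension begins.

**Theorem 5.1.** *Let $E=L^p(\mu)$ with $1<p<\infty$ and $p\ne2$, and put $\lambda=|p-2|$.*

*(i) There are $\varepsilon_p,c_p>0$, depending only on $p$, such that $N_E^0(\varepsilon_p)\ge\frac14e^{c_pm}$ for every positive integer $m$ with $\dim E\ge2m$. In particular, $N_E^0(\varepsilon_p)=\infty$ if $E$ is infinite dimensional.*

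*(ii) There are absolute constants $c,C>0$ with the following property. If $\lambda\le1/2$, one can take $\varepsilon_p=c\lambda$ and $c_p=c\lambda^2$, whereas $N_E(C\lambda)\le C\lambda^{-2}$ in every dimension.*

**Proof.** Let $q$ be the conjugate exponent. We use the standard moduli $g(t)=c_1t^{\max\{p,q\}}$ and $\omega(t)=C_1t^{\min\{p,q\}-1}$ [1, 19]. Their constants depend only on $p$ and are absolute for $\lambda\le1/2$. In that range we may use $g(t)=c_1t^{2+2\lambda}$ and $\omega(t)=C_1t^{1-\lambda}$, after adjusting the constants.

(i) Choose disjointly supported unit vectors $e_1,\dots,e_{2m}$ and independent uniform signs $\sigma_i$. Put
$$z=m^{-1/p}\sum_{i=1}^m\Bigl(\frac{1+\sigma_i}2e_{2i-1}+\frac{1-\sigma_i}2e_{2i}\Bigr),\qquad a=\mathbb Ez,\qquad a^*=\mathbb EJz .$$
Then $\|z\|=1$, and $Jz$ has the same form with $q$ and $Je_j$ in place of $p$ and $e_j$. Thus $\|a\|=2^{-1/q}$ and $\|a^*\|=2^{-1/p}$, so
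$$\|Ja-a^*\|\ge|2^{-1/q}-2^{-1/p}|\ge\frac\lambda{3p}.$$

For $\|\ell\|\le1$ we have $\ell(z-a)=\sum\sigma_ib_i$ with $\|b\|_q\le m^{-1/p}$. Let $r=\max\{p,2\}$, and let $r'$ be its conjugate exponent. Hölder's inequality gives $\|b\|_{r'}\le m^{-1/r}$. Since $\log\cosh t\le|t|^{r'}$, for every $\beta>0$ we have
$$\Pr(\ell(z-a)>\delta)\le\exp\bigl(-\beta\delta+\beta^{r'}m^{-r'/r}\bigr).$$
The choice $\beta=m(\delta/2)^{r-1}$ gives $\tau_\delta(z-a)\le\exp(-m(\delta/2)^r)$. The same argument applies to $Jz-a^*$, with $q$ in place of $p$. By Lemma 4.1,
$$N_E^0(\delta)\ge\tfrac14\exp\bigl(m(\delta/2)^{\max\{p,q\}}\bigr)\quad\text{if }\ \delta\le1\ \text{ and }\ \delta+\omega(\delta)+\omega(2\delta)<\frac\lambda{3p}.\tag{5.1}$$
This proves (i).

(ii) We use repeatedly that $\lambda^\lambda\ge e^{-1/e}$. For $\delta=c_2\lambda$ with $c_2\le1/2$, the sum $\delta+\omega(\delta)+\omega(2\delta)$ is at most an absolute multiple of $\sqrt{c_2}\,\lambda$. So (5.1) applies for a small absolute $c_2$, and its exponent is at least an absolute multiple of $\lambda^2m$.

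For the upper bound we use the Heinz-type inequality
$$|\alpha^{1/q}\beta^{1/p}-\alpha^{1/p}\beta^{1/q}|\le\Bigl|\frac1p-\frac1q\Bigr|\,|\alpha-\beta|\qquad(\alpha,\beta\ge0),$$
which follows from $|\sinh(\gamma t)|\le|\gamma|\,|\sinh t|$ for $|\gamma|\le1$. Apply it pointwise with $\alpha=|x|^p$ and $\beta=|v|^p$ for unit vectors $x,v$, and integrate. By homogeneity,
$$|\Omega(x,v)|\le\frac{2\lambda}p\,\|x\|\,\|v\|\qquad(x,v\in E).\tag{5.2}$$
Hence $B$ has $d$-diameter at most $3\lambda$.

Apply Theorem 3.1 with $K=B$, $\eta=3\lambda$ and $t=\lambda$. Within $1+4/g(\lambda)=O(\lambda^{-2})$ steps it produces a point with $\rho_T(x_n)\le5\lambda$ for all $T$. For all three types, (2.2) gives $\rho_T(x)\ge c_3\|x-Tx\|^{1+3\lambda}$ on $B$, with $c_3$ absolute. If $\|x-Tx\|>C\lambda$ with $C\ge1$, then $\rho_T(x)>c_3e^{-3/e}C\lambda$. For large absolute $C$ this exceeds $5\lambda$, so $x_n$ is a $C\lambda$-solution. ∎

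## 6. Deduced results

Theorem 1.2 first gives a characterization of the spaces that admit a uniform rate.

**Corollary 6.1.** *For a uniformly convex and uniformly smooth Banach space $E$, the following are equivalent.*

*(a) $N_E(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(b) $N^0_E(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(c) $B$ is totally bounded for $d$.*

*(d) The set $\{J(x+y)-Jx-Jy:x,y\in B\}$ is relatively norm compact.*

**Proof.** Clearly (a) implies (b). Theorem 1.2 gives (b) ⇒ (c) ⇒ (a). By Lemma 2.1, (c) holds if and only if $B$ is totally bounded for $|\cdot|_\Delta$. For a bounded real function on a product of two sets, the rows are totally bounded in the supremum norm if and only if the columns are. Applied to the pairing on $B\times\Delta_E$, this gives the equivalence with (d). ∎

For moduli of power type, the two estimates of Theorem 1.2 identify the same class of quasi-polynomial bounds.

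**Corollary 6.2.** *Let $\mathcal E$ be a class of finite dimensional spaces with common moduli of power type. There is a constant $C$ such that*
$$\log N_E(\varepsilon)\le\Bigl(\frac{2+\log\dim E}{\varepsilon}\Bigr)^C\qquad(E\in\mathcal E,\ 0<\varepsilon\le1)$$
*if and only if a bound of the same form holds for $\log M_E(\varepsilon)$. The same is true with $N_E^0$ in place of $N_E$.*

**Proof.** One direction is Theorem 1.2 (i). For the other, a bound of this form on $\log N_E^0$ makes $L$ and $1/\eta$ in Theorem 1.2 (ii) polynomially bounded in $(2+\log\dim E)/\varepsilon$. ∎

The obstruction in $L^p$ cannot be removed by a change of norm.

**Corollary 6.3.** *If a uniformly convex and uniformly smooth Banach space $E$ contains a subspace isomorphic to $\ell^p$ for some $p\ne2$, then $N_E^0(\varepsilon)=\infty$ for some $\varepsilon>0$.*

**Proof.** Otherwise $\Delta_E$ is relatively compact. Given $\varepsilon\in\,]0,1/2[$, let $Y$ be the intersection of the kernels of a finite $\varepsilon$-net of $\Delta_E$. Then $|y|_\Delta\le\varepsilon\|y\|$ on $Y$. For $x,y\in B$,
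$$\|x+y\|^2+\|x-y\|^2-2\|x\|^2-2\|y\|^2=2\int_0^1\langle y,J(x+ty)-J(x-ty)-J(2ty)\rangle\,dt,$$
and the right side has absolute value at most $4|y|_\Delta$.

By homogeneity, for $x,y\in Y$ the average of $\|x\pm y\|^2$ lies between $(1-2\varepsilon)$ and $(1+2\varepsilon)$ times $\|x\|^2+\|y\|^2$. By induction, for $y_1,\dots,y_{2^j}\in Y$ the average of $\|\sum\pm y_i\|^2$ lies between $(1-2\varepsilon)^j$ and $(1+2\varepsilon)^j$ times $\sum\|y_i\|^2$.

Since $Y$ has finite codimension, it contains a sequence equivalent to the basis of $\ell^p$. Letting $j\to\infty$ gives $2(1-2\varepsilon)\le2^{2/p}\le2(1+2\varepsilon)$. As $\varepsilon$ is arbitrary, $p=2$. ∎

We close with two examples. The first uses a construction familiar from the study of asymptotically Hilbertian spaces [10].

**Example 6.4.** Let $E=(\sum_n\ell_{p_n}^{k_n})_2$, where $3/2\le p_n\le3$ and $k_n\ge2$. This space is uniformly convex and uniformly smooth [5], and $\Omega$ is the sum of the corresponding functions on the summands. The conditions of Corollary 6.1 hold if and only if $p_n\to2$.

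Indeed, if $p_n\to2$, then (5.2) and the Cauchy–Schwarz inequality show that the contribution of the tail to $\Omega$ tends to zero uniformly on $B\times B$. Hence $B$ is totally bounded for $d$. Conversely, in $\ell_p^2$ we have
$$\Omega\bigl(e_1,2^{-1/p}(e_1+e_2)\bigr)=2^{-1/p}-2^{-1/q}.$$
So if $p_n\not\to2$, the first basis vectors of infinitely many summands form a $d$-separated set.

Taking $p_n\to2$ with $k_n^{|1/p_n-1/2|}\to\infty$ gives a space with a uniform rate that is not isomorphic to a Hilbert space. Taking $p_n=3$ and $k_n=2$ gives a space without a uniform rate, although it is isomorphic to a Hilbert space and its duality mapping is weakly sequentially continuous.

**Example 6.5.** Let $E_n$ be $\mathbb R^n$ with $\|x\|^2=\|x\|_2^2+\|x\|_4^2$. The function $\phi$ is strongly convex and has a Lipschitz derivative with constants independent of $n$, so these spaces have common moduli of power type.

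The Euclidean part does not contribute to $\Omega$, and the duality mapping of $\ell_4$ is $3$-Lipschitz. Hence $d(x,y)\le4\|x-y\|_4$ on $B$. Round each coordinate of $x\in B$ toward zero to a multiple of $\varepsilon^2$. This moves $x$ by at most $\varepsilon$ in the $\ell_4$ norm and produces at most $(2n+1)^{\varepsilon^{-4}}$ different points. Therefore $M_{E_n}(8\varepsilon)\le(2n+1)^{\varepsilon^{-4}}$.

By Theorem 1.2 (i), $N_{E_n}(\varepsilon)$ is polynomial in $n$ for each fixed $\varepsilon$. For $\ell_4^n$ itself, Theorem 5.1 shows that exponentially many evaluations are needed at a fixed small accuracy.
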